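\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb}

\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\var}{\operatorname{var}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Et}{\widetilde{\mathbb{E}}}
\newcommand{\mb}[1]{\mathbf{#1}}
\newcommand{\Wb}{\overline{\mathbf{W}}}
\newcommand{\Om}{\mathbf{\Omega}}
\newcommand{\Si}{\mathbf{\Sigma}}
\newcommand{\Rho}{\boldsymbol{\rho}}
\newcommand{\dd}{\partial\bar\partial\,}
\newcommand{\done}{\hfill$\blacksquare$}

\begin{document}

\title{On the Equivalent Wishart Capacity Bound for Sums of Complex Wishart Matrices with Arbitrary Covariances}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The ergodic sum capacity of a correlated Rayleigh multiple access channel (MAC) is the expected log-determinant of a noise covariance plus a sum of independent complex central Wishart matrices. Such a sum is often replaced by one Wishart matrix whose degrees of freedom come from moment matching.

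In this paper, this approximation is turned into an inequality for arbitrary, possibly noncommuting, covariance matrices. For a sum of $m\times m$ matrices with nonsingular mean, we give an explicit number $p_*$ such that the Wishart matrix with the same mean and $\nu$ degrees of freedom, $m\le\nu\le p_*$, never has larger capacity than the sum, whatever the noise covariance. This range of $\nu$ is nonempty whenever each summand has at least $m$ degrees of freedom.

We also show that the inequality fails for some noise covariance once $\nu$ exceeds the moment-matched value $p_s$ of the least favorable direction. The ratio $p_s/p_*$ is at most $1+1/p_{\min}$, where $p_{\min}$ is the smallest number of degrees of freedom of a summand. The interval between $p_*$ and $p_s$ is left open.

A version of the bound holds for zero-mean circular Gaussian channels with arbitrary joint correlation. As applications, we obtain closed-form achievable rates for the multiple-input multiple-output (MIMO) MAC and the MIMO relay channel.
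\end{abstract}

\begin{IEEEkeywords}
Sum of Wishart matrices, effective degrees of freedom, correlated fading, multiple-input multiple-output, ergodic sum capacity.
\end{IEEEkeywords}

\section{Introduction}

\subsection{Wishart matrices and the single-user channel}

\IEEEPARstart{T}{he} ergodic capacity of a single Rayleigh MIMO link can be written down because the eigenvalue density of a complex Wishart matrix is known. Telatar carried out the calculation for uncorrelated antennas \cite{Telatar}. Correlation at one end of the link still gives one Wishart matrix, and the capacity is still a ratio of determinants \cite{Chiani}.

\subsection{The multiuser case and earlier work}

With several transmitters, the receiver sees a sum of Wishart matrices. Kumar, Pivaro, Fraidenraich and Dias \cite{KPFD} found the eigenvalue density and the capacity when every covariance is a multiple of the identity. They also replaced the sum by one \emph{equivalent} Wishart matrix, in the tradition of \cite{Satterthwaite,Tan,Nel}, and observed numerically that the capacity hardly changes. The sign of the error was not controlled. Their approximation is below the true capacity in two of their three tabulated cases and above it in the third.

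Users in different locations have different covariances, and these need not commute. Exact eigenvalue statistics are available for two summands when one covariance is a multiple of the identity \cite{Kumar,Akemann}. For many users there are large-system equivalents \cite{Couillet}, as well as approximations for macrodiversity \cite{Basnayaka} and for nonseparable channels \cite{Nguyen}. Bailly \emph{et al.} \cite{Bailly} recently quantified the one-matrix approximation for nonproportional covariances by Stein's method. Their result bounds the size of an error rather than its sign.

One-sided comparisons are classical for Student-type statistics; see H\'ajek \cite{Hajek} for scalars and Qiu and Zhang \cite{Qiu} for proportional covariances. For capacity, Scheff\'e's device of adding independent samples \cite{Scheffe}, combined with Jensen's inequality, gives a lower bound by one Wishart matrix. That matrix has only as many degrees of freedom as the user with the fewest antennas, so the gain from having many users is lost.

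\subsection{Contribution of this paper}

We ask how many degrees of freedom the equivalent matrix may be given if its capacity must be a lower bound for \emph{every} noise covariance, and hence at every signal-to-noise ratio (SNR).

Project the sum on a direction, apply the moment-matching formula of \cite{KPFD} to the resulting scalar, and take the worst direction. The resulting number $p_s$ cannot be exceeded. Our main result is that an explicit number $p_*\ge p_s/(1+1/p_{\min})$ is admissible, provided $p_*\ge m$. This proviso always holds in the setting of \cite{KPFD}, where each summand has at least $m$ degrees of freedom. No relation among the covariances is assumed. We do not prove that $p_s$ itself is admissible.

The proof uses no eigenvalue density. We interpolate between the sum and the equivalent matrix through noncentral Wishart laws. This is the generator form of Stein's method \cite{Barbour}, applied to the Wishart process \cite{Bru}; compare \cite{Bailly}. We write inverse determinants as Gaussian integrals, as in \cite{Recher,Basnayaka}. The new steps are a positive representation of the Hessian along the interpolation, and an estimate of the resulting integrand that needs only one-dimensional variances and one operator norm.

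Section \ref{sec:pre} fixes notation and Section \ref{sec:sol} states the results. Applications and examples follow in Sections \ref{sec:app} and \ref{sec:num}, and conclusions in Section \ref{sec:con}. The main proof occupies Appendices \ref{AppA} and \ref{AppB}.

\section{Preliminaries}
\label{sec:pre}

We write $\mathcal{CW}_m(\nu,\Si)$ for the law on $m\times m$ Hermitian matrices with Laplace transform
\begin{equation}
\E\, e^{-\tr \mb{T}\mb{W}}=\det(\mb{I}+\mb{T}\Si)^{-\nu},\qquad \mb{T}\succeq0 .
\label{laplace}
\end{equation}
It exists for every positive integer $\nu$ and every real $\nu>m-1$. For integer $\nu$ it is the law of $\sum_{j=1}^{\nu}\mb{x}_j\mb{x}_j^\dag$ with independent $\mb{x}_j\sim\mathcal{CN}(0,\Si)$ \cite{Goodman}.

Let $\mb{W}_i\sim\mathcal{CW}_m(p_i,\Si_i)$, $i=1,\dots,K$, be independent, with integers $p_i\ge1$ and arbitrary $\Si_i\succeq0$. For weights $a_i>0$ put
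\begin{equation}
\Wb=\sum_{i=1}^K\frac{a_i}{p_i}\mb{W}_i,\qquad
\mb{M}=\E\Wb=\sum_{i=1}^K a_i\Si_i,\qquad p_{\min}=\min_i p_i .
\label{sum}
\end{equation}
We assume $\mb{M}\succ0$ throughout. The equivalent matrix with $\nu$ degrees of freedom is
\begin{equation}
\mb{S}_\nu\sim\mathcal{CW}_m(\nu,\mb{M}/\nu).
\end{equation}

User $i$ supplies the fraction $\theta_i(\mb{u})=a_i\mb{u}^\dag\Si_i\mb{u}/\mb{u}^\dag\mb{M}\mb{u}$ of the mean power in direction $\mb{u}\ne0$. Define
\begin{equation}
\frac1{p_s}=\max_{\mb{u}}\sum_{i=1}^K\frac{\theta_i(\mb{u})^2}{p_i}
=\max_{\mb{u}}\frac{\var[\mb{u}^\dag\Wb\mb{u}]}{(\mb{u}^\dag\mb{M}\mb{u})^2},
\qquad
\frac1{p_\infty}=\max_{\mb{u},\,i}\frac{\theta_i(\mb{u})}{p_i}.
\label{ps}
\end{equation}
The fractions add up to one, so $p_{\min}\le p_\infty\le p_s$. If all $\Si_i$ are equal, then $p_s=(\sum a_i)^2/\sum(a_i^2/p_i)$, the value of \cite{KPFD} before rounding. Finally, let
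\begin{equation}
d=\min\big\{m-1,\ \dim\operatorname{span}(\Si_1,\dots,\Si_K)\big\}.
\end{equation}

\section{Proposed Solution}
\label{sec:sol}

We first state the lower bound. We then show that its degrees of freedom are close to the largest possible, and extend it to jointly correlated channels.

\subsection{Lower bound by one Wishart matrix}

The following is the \textbf{main} result.

\emph{Proposition 1:} Let $\Wb$ be as in \eqref{sum}, and set
\begin{equation}
p_*=\frac{p_s+\epsilon\,p_\infty}{1+\epsilon},\qquad
\epsilon=\min\left\{\frac1{p_{\min}},\ \frac{d\,p_s}{p_\infty^2}\right\}.
\label{pstar}
\end{equation}
For every real $\nu$ with $m\le\nu\le p_*$ and every $\mb{N}\succ0$,
\begin{equation}
\E\ln\det(\mb{N}+\Wb)\ \ge\ \E\ln\det(\mb{N}+\mb{S}_\nu).
\label{main}
\end{equation}
In particular, if all $p_i\ge m$, then $p_*\ge m$ and \eqref{main} holds with $\nu=p_*$.

\emph{Proof:} See Appendices \ref{AppA} and \ref{AppB}.

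If the matrices $a_i\Si_i/p_i$ all coincide, then $p_*=\sum p_i$ and \eqref{main} is an equality at $\nu=p_*$.

The maximization in \eqref{ps} can be replaced by an eigenvalue computation. With $\mb{T}_i=a_i\mb{M}^{-1/2}\Si_i\mb{M}^{-1/2}$, let
\begin{equation}
\hat p_s=1\Big/\lambda_{\max}\Big(\sum_i \mb{T}_i^2/p_i\Big).
\end{equation}
We have $\mb{T}_i/p_i\preceq\mb{I}/p_\infty$, and $(\mb{u}^\dag\mb{T}_i\mb{u})^2\le\mb{u}^\dag\mb{T}_i^2\mb{u}$ for unit $\mb{u}$. Hence $p_\infty\le\hat p_s\le p_s$. Moreover $\hat p_s=p_s$ when the $\mb{T}_i$ commute, as they always do for $K=2$. The proof uses only that $p_s\ge p_\infty$ and that $1/p_s$ bounds the variance ratio in \eqref{ps}. Proposition 1 therefore also holds with $\hat p_s$ in place of $p_s$.

\subsection{Limit on the degrees of freedom}

\emph{Proposition 2:} If $\nu>\max\{p_s,m-1\}$, then \eqref{main} fails for some $\mb{N}\succ0$.

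\emph{Proof:} Let $\mb{u}$ attain the first maximum in \eqref{ps}, scaled so that $\mb{u}^\dag\mb{M}\mb{u}=1$. Take $\mb{N}^{-1}=\tau(\mb{u}\mb{u}^\dag+\delta\mb{I})$. As $\delta\downarrow0$, the left side of \eqref{main} minus the right side tends to
\begin{equation}
\E\ln(1+\tau\mb{u}^\dag\Wb\mb{u})-\E\ln(1+\tau\mb{u}^\dag\mb{S}_\nu\mb{u})
=-\frac{\tau^2}{2}\Big(\frac1{p_s}-\frac1\nu\Big)+O(\tau^3).
\end{equation}
This is negative for small $\tau>0$. \done

Thus, when $p_*\ge m$, the largest $\nu$ for which \eqref{main} holds for all $\mb{N}$ lies in $[p_*,p_s]$. By \eqref{pstar},
\begin{equation}
\frac{p_s}{p_*}\le1+\frac1{p_{\min}},\qquad
p_s-p_*\le d\Big(\frac{p_s}{p_\infty}\Big)^2 .
\end{equation}
The first estimate is uniform in the number of users and in their covariances. The second shows that, for fixed $m$ and bounded $p_s/p_\infty$, the interval has bounded length however many users are added.

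\subsection{Jointly correlated channels}

Independence of the columns of the channel matrix can be dropped, at the price of a possibly larger $\epsilon$.

\emph{Proposition 3:} Let $\mb{H}$ be an $m\times n$ matrix whose entries are jointly circular Gaussian with mean zero. Put $\Wb=\mb{H}\mb{H}^\dag$ and assume $\mb{M}=\E\Wb\succ0$. Define $p_s$ by the variance ratio in \eqref{ps}, and let $1/p_\infty$ be the largest eigenvalue of the covariance matrix of $\operatorname{vec}(\mb{M}^{-1/2}\mb{H})$. Define $p_*$ as in \eqref{pstar}, but with $\epsilon=(m-1)p_s/p_\infty^2$. Then \eqref{main} holds for $m\le\nu\le p_*$ and every $\mb{N}\succ0$.

\emph{Proof:} See Appendices \ref{AppA} and \ref{AppB}.

\section{Application}
\label{sec:app}

Consider a MIMO MAC with $m$ receive antennas and channel knowledge at the receiver,
\begin{equation}
\mb{y}=\sum_{i=1}^K\sqrt{a_i/p_i}\;\Si_i^{1/2}\mb{G}_i\mb{x}_i+\mb{z}.
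\end{equation}
The $\mb{G}_i$ are independent $m\times p_i$ matrices with independent $\mathcal{CN}(0,1)$ entries, and $\mb{z}\sim\mathcal{CN}(0,\mb{I})$. Inputs $\mb{x}_i\sim\mathcal{CN}(0,\mb{I})$ achieve the sum rate $\mathcal{C}_{\rm MAC}=\E\log_2\det(\mb{I}+\Wb)$ \cite{Goldsmith}. In this section $m\le\nu\le p_*$. Proposition 1 gives
\begin{equation}
\mathcal{C}_{\rm MAC}\ \ge\ \mathcal{C}_\nu:=\E\log_2\det(\mb{I}+\mb{S}_\nu).
\label{mac}
\end{equation}
The right side has the usual single-user determinantal form \cite{Chiani}, in which $\nu$ need not be an integer. If $\mb{M}/\nu$ has distinct eigenvalues $\sigma_1,\dots,\sigma_m$, then $\mathcal{C}_\nu=\tr(\mb{\Psi}_0^{-1}\mb{\Psi}_1)$, where
\begin{equation}
[\mb{\Psi}_r]_{k,l}=\int_0^\infty[\log_2(1+\lambda)]^r\,\lambda^{\nu-m+l-1}e^{-\lambda/\sigma_k}\,d\lambda,
\qquad k,l=1,\dots,m.
\end{equation}
Repeated eigenvalues are handled by continuity.

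There is also an elementary two-sided estimate. Let $\psi$ be the digamma function, and put
\[
\mb{T}=\mb{M}(\mb{I}+\mb{M})^{-1},\qquad
\Delta_\nu=\sum_{k=0}^{m-1}\big[\ln\nu-\psi(\nu-k)\big].
\]
Then
\begin{equation}
\log_2\det(\mb{I}+\mb{M})-\frac{\tr\mb{T}}{m}\,\frac{\Delta_\nu}{\ln2}
\ \le\ \mathcal{C}_\nu\ \le\ \mathcal{C}_{\rm MAC}\ \le\ \log_2\det(\mb{I}+\mb{M}).
\label{elem}
\end{equation}
The last inequality is Jensen's. For the first, write $\mb{S}_\nu=\mb{M}^{1/2}\mb{V}\mb{M}^{1/2}$. The operator Jensen inequality \cite{Hansen} gives
\[
\ln\frac{\det(\mb{I}+\mb{S}_\nu)}{\det(\mb{I}+\mb{M})}
=\ln\det(\mb{I}-\mb{T}+\mb{T}^{1/2}\mb{V}\mb{T}^{1/2})\ \ge\ \tr(\mb{T}\ln\mb{V}).
\]
Since $\mb{V}$ is unitarily invariant and $\E\ln\det\mb{V}=-\Delta_\nu$, we have $\E\ln\mb{V}=-(\Delta_\nu/m)\mb{I}$, which proves \eqref{elem}. The error in \eqref{mac} is therefore at most $\Delta_\nu/\ln2$ bits at every SNR. For fixed $m$ and large $\nu$, $\Delta_\nu\sim m^2/(2\nu)$.

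If all $p_i\ge m$, then \eqref{mac} applies to each subset of users, after restriction to the range of its mean matrix. This gives a closed-form inner bound on the whole capacity region. Since \eqref{main} holds for every $\mb{N}$, it also holds when $\mb{N}$ contains independent random interference.

In the MIMO relay channel, the source and the relay form a two-user MAC towards the destination. Decode-and-forward achieves $\min(\mathcal{C}_{\rm SR},\mathcal{C}_{\rm MAC})$, where $\mathcal{C}_{\rm SR}$ is the single-user rate from source to relay \cite{Wang}. Hence the closed-form rate $\min(\mathcal{C}_{\rm SR},\mathcal{C}_\nu)$ is achievable when the three links have arbitrary receive correlations.

\section{Numerical Results}
\label{sec:num}

Table \ref{tab} evaluates \eqref{pstar}, and the leftmost member of \eqref{elem} at $\nu=p_*$, for the three cases of \cite[Table I]{KPFD}. Case III refers to the broadcast cut, which is the smaller one. The last two columns are quoted from \cite{KPFD}; no simulation was run. In Case III, rounding $p_s=2.63$ up to $3$ produces a value above the exact one.

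\begin{table}[h]
\caption{Degrees of Freedom and Rates in Bits}
\label{tab}
\centering
\begin{tabular}{|c|c|c|c|c|c|c|c|}
\hline
Case & $m$ & $p_\infty$ & $p_*$ & $p_s$ & Lower bound \eqref{elem} & Exact \cite{KPFD} & Approximation \cite{KPFD}\\
\hline
I & 4 & 10.46 & 12.82 & 13.10 & 44.13 & 44.20 & 44.15\\
II & 8 & 34.72 & 50.06 & 50.70 & 93.83 & 93.86 & 93.85\\
III & 2 & 2.32 & 2.53 & 2.63 & 10.64 & 10.94 & 11.01\\
\hline
\end{tabular}
\end{table}

For an example with noncommuting covariances, take $m=2$ and three users with $p_k=2$, $a_k=a/3$ and
\begin{equation}
\Si_k=\begin{bmatrix}1&\omega^k/2\\ \bar\omega^k/2&1\end{bmatrix},\qquad k=1,2,3,
\end{equation}
where $\omega$ is a primitive cube root of unity. Then $\mb{M}=a\mb{I}$ and $\theta_k(\mb{u})=\frac13[1+\frac c2\cos(\varphi+2\pi k/3)]$, where $c\in[0,1]$ and $\varphi$ depend on $\mb{u}$. This gives $p_s=16/3$, $p_\infty=4$, $\epsilon=1/3$ and $p_*=5$.

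For every noise covariance, these users therefore do at least as well as one uncorrelated five-antenna transmitter with the same total power. The number five cannot be raised above $16/3$. Scheff\'e's device gives only two.

\section{Conclusions}
\label{sec:con}

We have shown that the ergodic capacity associated with a sum of complex central Wishart matrices with arbitrary covariances is at least that of one Wishart matrix with the same mean and $p_*$ degrees of freedom, whenever $p_*\ge m$. In that case the largest admissible number of degrees of freedom equals the moment-matched value of the worst direction, up to a factor $1+1/p_{\min}$. Whether it equals that value exactly remains open, as does the range $\nu<m$, where the polynomial in \eqref{Pi} can have negative coefficients.

\appendices

\section{An exact expression for the capacity difference}
\label{AppA}

Fix $\mb{N}\succ0$. The gradient $\nabla F$ of a function of a Hermitian matrix is defined by $dF=\tr(\nabla F\,d\Om)$. The symbol $\dd$ means $\partial^2/\partial\zeta\,\partial\bar\zeta$ at $\zeta=0$. A \emph{standard} matrix has independent $\mathcal{CN}(0,1)$ entries. We use the Gaussian integral
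\begin{equation}
\frac{\mb{V}^{-1}}{\det\mb{V}}=\frac1{\pi^m}\int_{\mathbb{C}^m}\mb{u}\mb{u}^\dag e^{-\mb{u}^\dag\mb{V}\mb{u}}\,d\mb{u},\qquad \mb{V}\succ0 .
\label{gauss}
\end{equation}

For $s\in[0,1]$ and $\mb{u}\in\mathbb{C}^m$, let $\mb{D}=(\mb{I}+s\mb{u}\mb{u}^\dag)^{-1}$. Choose a unitary $\mb{U}$ with
$\mb{U}^\dag\mb{D}^{-1/2}\mb{N}\mb{D}^{-1/2}\mb{U}=\diag(n_1,\dots,n_m)$.
Put $\mb{F}=\mb{D}^{1/2}\mb{U}$, and let $\mb{F}_J$ consist of the columns of $\mb{F}$ indexed by $J$. Define
\begin{equation}
\Pi(\Om)=\det\mb{D}\sum_{J\subseteq L\subseteq\{1,\dots,m\}}
s^{|L|-|J|}\prod_{k\notin L}n_k\prod_{k=|J|+1}^{|L|}(\nu-k)\ \det(\mb{F}_J^\dag\Om\mb{F}_J).
\label{Pi}
\end{equation}
Empty products and determinants equal one. The dependence of $\Pi$ on $s$, $\mb{u}$ and $\nu$ is suppressed.

Suppose that $\nu\ge m+1$ is an integer. Let $\mb{Y}'$ and $\mb{G}'$ have $\nu-1$ columns, with $\mb{G}'$ standard. Then
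\begin{equation}
\Pi(\mb{Y}'\mb{Y}'^\dag)=\E\det(\mb{N}+\mb{Z}'\mb{Z}'^\dag),\qquad
\mb{Z}'=\mb{D}\mb{Y}'+\sqrt s\,\mb{D}^{1/2}\mb{G}' .
\label{Pimean}
\end{equation}
To see this, factor out $\mb{F}$ and $\mb{F}^\dag$, and expand in principal minors. The minor indexed by $L$ is the squared norm of the exterior product of the rows $L$ of $\mb{F}^\dag\mb{Y}'+\sqrt s\,\mb{U}^\dag\mb{G}'$. Expand this product according to the set $J$ of rows that take their deterministic part. Cross terms have mean zero, by phase invariance of each Gaussian row. Adjoining an independent Gaussian row to a product of $k-1$ rows multiplies the mean squared norm by $s(\nu-k)$. This gives \eqref{Pi}.

Since $\Pi$ is a polynomial in $\nu$, \eqref{Pimean} also shows that, for all $\nu$, it is independent of the choice of $\mb{U}$ and continuous in $(s,\mb{u})$.

For $\Om\succeq0$, write
\begin{equation}
\langle g\rangle_{s,\Om}=\frac1{\pi^m}\int_{\mathbb{C}^m}
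\frac{g(\mb{u})}{(1+s\|\mb{u}\|^2)^{\nu}}
\exp\Big(-\mb{u}^\dag\mb{N}\mb{u}-\frac{\mb{u}^\dag\Om\mb{u}}{1+s\|\mb{u}\|^2}\Big)d\mb{u}.
\end{equation}
Inside these brackets, $\Pi$ is taken with the same $s$ and $\mb{u}$.

\emph{Lemma 1:} Let $\mb{X}=\sum_l g_l\mb{A}_l$ be a finite sum, with fixed $m\times n$ matrices $\mb{A}_l$ and independent $g_l\sim\mathcal{CN}(0,1)$. Put $\mb{W}=\mb{X}\mb{X}^\dag$, and let $\mb{V}_\nu\sim\mathcal{CW}_m(\nu,\mb{I})$. For every real $\nu\ge m$,
\begin{equation}
\E\ln\det(\mb{N}+\mb{W})-\E\ln\det(\mb{N}+\mb{V}_\nu)
=\int_0^1\E\Big\langle \mb{u}^\dag(\E\mb{W}-\nu\mb{I})\mb{u}\ \Pi(t\mb{W})+t\,\mathcal{E}(\mb{X}^\dag\mb{u})\Big\rangle_{1-t,\,t\mb{W}}dt,
\label{identity}
\end{equation}
where, for $\boldsymbol\eta\in\mathbb{C}^n$,
\begin{equation}
\mathcal{E}(\boldsymbol\eta)=\|\boldsymbol\eta\|^2\tr\nabla\Pi(t\mb{W})
-\sum_l(\mb{A}_l\boldsymbol\eta)^\dag\,\nabla\Pi(t\mb{W})\,\mb{A}_l\boldsymbol\eta .
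\label{Edef}
\end{equation}

\emph{Proof:} In Steps 1--3, $\nu\ge m+1$ is an integer. For an $m\times\nu$ matrix $\mb{Y}$ and standard $\mb{G}$, define
\[
\Phi_s(\mb{Y}\mb{Y}^\dag)=\E\ln\det(\mb{N}+\mb{Z}\mb{Z}^\dag),\qquad \mb{Z}=\mb{Y}+\sqrt s\,\mb{G}.
\]
The right side depends only on $\mb{Y}\mb{Y}^\dag$, by right unitary invariance of $\mb{G}$. The choice $\mb{Y}=[\Om^{1/2},0]$ shows that $\Phi_s(\Om)$ is jointly continuous for $\Om\succeq0$, and smooth in $\Om\succ0$.

\emph{Step 1: one column.} Let $\Om\succ0$ and $\mb{b}\mb{b}^\dag\preceq\Om$. Since $\nu-1\ge m$, we can choose $\mb{Y}=[\mb{b},\mb{Y}']$ with $\mb{Y}\mb{Y}^\dag=\Om$. Write $\mb{Z}=[\mb{z},\mb{Z}']$ and $\mb{V}=\mb{N}+\mb{Z}\mb{Z}^\dag$. If $\mb{z}$ is replaced by $\mb{z}+\zeta\mb{a}$, then
\[
\dd\ln\det\mb{V}=\mb{a}^\dag\mb{V}^{-1}\mb{a}\,(1-\mb{z}^\dag\mb{V}^{-1}\mb{z})
=\frac{\mb{a}^\dag\mb{V}^{-1}\mb{a}}{\det\mb{V}}\,\det(\mb{N}+\mb{Z}'\mb{Z}'^\dag).
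\]
Insert \eqref{gauss} and take expectations. Multiplying the density of $\mathcal{CN}(\mb{y},s\mb{I})$ by $e^{-|\mb{u}^\dag\mb{z}|^2}$ gives the density of $\mathcal{CN}(\mb{D}\mb{y},s\mb{D})$ times
\[
(1+s\|\mb{u}\|^2)^{-1}\exp\big(-|\mb{u}^\dag\mb{y}|^2/(1+s\|\mb{u}\|^2)\big).
\]
Apply this to all $\nu$ columns and use \eqref{Pimean}. We obtain
\begin{equation}
\dd\Phi_s\big(\Om+\zeta\mb{a}\mb{b}^\dag+\bar\zeta\mb{b}\mb{a}^\dag+|\zeta|^2\mb{a}\mb{a}^\dag\big)
=\big\langle|\mb{a}^\dag\mb{u}|^2\,\Pi(\Om-\mb{b}\mb{b}^\dag)\big\rangle_{s,\Om}.
\label{column}
\end{equation}

\emph{Step 2: gradient and Hessian.} Setting $\mb{b}=0$ in \eqref{column} gives
\begin{equation}
\nabla\Phi_s(\Om)=\big\langle\mb{u}\mb{u}^\dag\,\Pi(\Om)\big\rangle_{s,\Om}.
\label{grad}
\end{equation}
Consider the Hermitian form $q(\mb{E})=-\dd\Phi_s(\Om+\zeta\mb{E}+\bar\zeta\mb{E}^\dag)$ on complex $m\times m$ matrices. Determinants are affine in rank-one directions, so $\Pi(\Om-\mb{b}\mb{b}^\dag)=\Pi(\Om)-\mb{b}^\dag\nabla\Pi(\Om)\mb{b}$. Equations \eqref{column} and \eqref{grad} then give
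\[
q(\mb{a}\mb{b}^\dag)=\big\langle|\mb{a}^\dag\mb{u}|^2\,\mb{b}^\dag\nabla\Pi(\Om)\mb{b}\big\rangle_{s,\Om},
\]
first for small $\mb{b}$, and then for all $\mb{b}$ by homogeneity. Exchanging $\zeta$ and $\bar\zeta$ shows that $q(\mb{E})=q(\mb{E}^\dag)$. Hence
\begin{equation}
q(\mb{E})=\big\langle(\mb{E}\mb{u})^\dag\,\nabla\Pi(\Om)\,\mb{E}\mb{u}\big\rangle_{s,\Om}
\label{hess}
\end{equation}
for $\mb{E}=\mb{b}\mb{a}^\dag$. Polarizing in $\mb{a}$ and in $\mb{b}$ extends \eqref{hess} to all $\mb{E}$. By the chain rule, for any matrices $\mb{A},\mb{Y}$ of equal size with $m$ rows,
\begin{multline}
\dd\Phi_s\big(\Om+\zeta\mb{A}\mb{Y}^\dag+\bar\zeta\mb{Y}\mb{A}^\dag+|\zeta|^2\mb{A}\mb{A}^\dag\big)\\
=\Big\langle\|\mb{A}^\dag\mb{u}\|^2\,\Pi(\Om)-(\mb{A}\mb{Y}^\dag\mb{u})^\dag\,\nabla\Pi(\Om)\,\mb{A}\mb{Y}^\dag\mb{u}\Big\rangle_{s,\Om}.
\label{lap}
\end{multline}

\emph{Step 3: interpolation.} As a function of $(s,\mb{Y})$, $\Phi_s(\mb{Y}\mb{Y}^\dag)$ solves the heat equation. Summing \eqref{lap} over an orthonormal basis of $m\times\nu$ matrices $\mb{A}$ therefore gives
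\begin{equation}
\partial_s\Phi_s(\Om)=\big\langle\nu\|\mb{u}\|^2\,\Pi(\Om)-\mb{u}^\dag\Om\mb{u}\,\tr\nabla\Pi(\Om)\big\rangle_{s,\Om}.
\label{ds}
\end{equation}
Let $\Om_t=\delta\mb{I}+t\mb{W}$ with $\delta>0$. By \eqref{grad} and \eqref{hess}, the first two derivatives of $\Phi_s$ grow at most polynomially. Gaussian integration by parts in the $g_l$, together with \eqref{lap} for $\mb{Y}=\sqrt t\,\mb{X}$, gives
\begin{equation}
\partial_t\,\E\Phi_s(\Om_t)=\E\Big\langle\mb{u}^\dag(\E\mb{W})\mb{u}\,\Pi(\Om_t)
-t\sum_l(\mb{A}_l\mb{X}^\dag\mb{u})^\dag\,\nabla\Pi(\Om_t)\,\mb{A}_l\mb{X}^\dag\mb{u}\Big\rangle_{s,\Om_t}.
\label{dt}
\end{equation}
Both partial derivatives of $\E\Phi_s(\Om_t)$ are thus continuous and bounded on $(0,1)^2$. Integrate along $s=1-t$ and let $\delta\downarrow0$. The endpoint values tend to $\Phi_1(0)=\E\ln\det(\mb{N}+\mb{V}_\nu)$ and $\E\Phi_0(\mb{W})=\E\ln\det(\mb{N}+\mb{W})$. Dominated convergence gives \eqref{identity} for integers $\nu\ge m+1$.

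\emph{Step 4: real $\nu$.} The entries of $\Pi$ and $\nabla\Pi$ are polynomials in $\nu$ of degree at most $m$. Their coefficients are bounded by a polynomial in $\|\mb{u}\|$ and $\|\Om\|$, uniformly in $s$. Also $|(1+s\|\mb{u}\|^2)^{-\nu}|\le1$ for $\operatorname{Re}\nu>0$. The right side of \eqref{identity} is therefore holomorphic on this half-plane and is $O(|1+\nu|^{m+1})$ there.

For real $\nu>m-1$, differentiate $\E\ln\det(\mb{N}+s\mb{V}_\nu)$ in $s$ and use \eqref{gauss}. By \eqref{laplace}, the weight $e^{-s\mb{u}^\dag\mb{V}_\nu\mb{u}}$ turns the law of $\mb{V}_\nu$ into $(1+s\|\mb{u}\|^2)^{-\nu}$ times the law of $\mb{V}'=\mb{D}^{1/2}\mb{V}_\nu\mb{D}^{1/2}$. Thus
\[
\E\ln\det(\mb{N}+\mb{V}_\nu)=\ln\det\mb{N}
+\int_0^1\Big\langle\E\big[\mb{u}^\dag\mb{V}'\mb{u}\,\det(\mb{N}+s\mb{V}')\big]\Big\rangle_{s,0}\,ds .
\]
Again by \eqref{laplace}, moments of $\mb{V}_\nu$ of order at most $m+1$ are polynomials in $\nu$ of degree at most $m+1$. So the left side of \eqref{identity} has a holomorphic extension with the same growth bound.

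The difference of the two sides, divided by $(1+\nu)^{m+1}$, is bounded and holomorphic for $\operatorname{Re}\nu>0$. It vanishes at every integer $k\ge m+1$. Since $\sum k/(1+k^2)=\infty$, these zeros violate the Blaschke condition, and the difference vanishes identically. \done

\section{Proofs of Propositions 1 and 3}
\label{AppB}

We treat both propositions together. The sum \eqref{sum} equals $\mb{H}\mb{H}^\dag$, where $\mb{H}$ has independent columns and user $i$ owns $p_i$ columns of covariance $a_i\Si_i/p_i$. The two definitions of $p_\infty$ then agree.

Put $\mb{X}=(\mb{M}/\nu)^{-1/2}\mb{H}=\sum_l g_l\mb{A}_l$ and $\mb{W}=\mb{X}\mb{X}^\dag$, so that $\E\mb{W}=\nu\mb{I}$. This congruence replaces $\mb{S}_\nu$ by $\mb{V}_\nu$, replaces $\mb{N}$ by another positive definite matrix, and shifts both sides of \eqref{main} equally. It therefore suffices to show that \eqref{identity} is nonnegative. Its first term is now zero.

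Let $\mb{Q}(\mb{w})=\E[\mb{X}^\dag\mb{w}\mb{w}^\dag\mb{X}]$. The variance of $\mb{w}^\dag\mb{W}\mb{w}$ is $\tr\mb{Q}(\mb{w})^2$, and the covariance matrix of $\operatorname{vec}\mb{X}$ has norm $\nu/p_\infty$. Hence, for unit $\mb{w}$,
\begin{equation}
\tr\mb{Q}(\mb{w})=\nu,\qquad
\tr\mb{Q}(\mb{w})^2\le\nu^2/p_s,\qquad
\mb{Q}(\mb{w})\preceq(\nu/p_\infty)\mb{I}.
\label{Q}
\end{equation}
The first and third relations show that $p_\infty\le p_s$ in Proposition 3 as well.

Fix $t\in(0,1)$ and $\mb{u}\ne0$. Set $s=1-t$ and $\mb{v}=\mb{u}\sqrt{t/(1+s\|\mb{u}\|^2)}$. Let $\Et$ denote expectation under the law of $\mb{X}$ weighted by $e^{-\|\mb{X}^\dag\mb{v}\|^2}$ and normalized. By Lemma 1 and the homogeneity of $\mathcal{E}$, it is enough to prove
\begin{equation}
\Et\,\mathcal{E}(\boldsymbol\eta)\ge0,\qquad \boldsymbol\eta=\mb{X}^\dag\mb{v}.
\label{goal}
\end{equation}

\emph{Step 1: the weighted law.} Multiplying $\mb{X}$ on the right by a unitary matrix, we may assume $\mb{Q}(\mb{v})=\diag(\alpha_1,\dots,\alpha_n)$. No rotation is needed in Proposition 1. The variables $\mb{v}^\dag\mb{x}_j$, where $\mb{x}_j$ are the columns of $\mb{X}$, are then independent $\mathcal{CN}(0,\alpha_j)$. The weight changes their variances to $\beta_j=\alpha_j/(1+\alpha_j)$, and leaves the conditional law of $\mb{X}$ given them unchanged. Under $\Et$ we can thus write
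\begin{equation}
\mb{X}=\mb{X}'+\sum_j\xi_j\mb{E}_j,\qquad \eta_j=\sqrt{\beta_j}\,\bar\xi_j .
\label{regress}
\end{equation}
Here the $\xi_j$ are independent $\mathcal{CN}(0,1)$ variables, independent of $\mb{X}'$. The $\mb{E}_j$ are deterministic, with $\mb{E}_j=0$ if $\alpha_j=0$.

Put $\mb{B}=\diag(\beta_j)$ and $b=\sum_j\beta_j>0$. We claim that
\begin{equation}
\sum_j\beta_j^2\le b^2/p_s,\qquad \max_j\beta_j\le b/p_\infty .
\label{flat}
\end{equation}
Let $\mu_k(\lambda)=\sum_j[\alpha_j/(1+\lambda\alpha_j)]^k$. Then $\mu_k'=-k\mu_{k+1}$, so by the Cauchy--Schwarz inequality
\[
(\mu_2/\mu_1^2)'=2(\mu_2^2-\mu_1\mu_3)/\mu_1^3\le0 .
\]
By \eqref{Q} the ratio is at most $1/p_s$ at $\lambda=0$, hence also at $\lambda=1$. For the second claim,
$b\ge\sum_j\alpha_j/(1+\alpha_{\max})\ge p_\infty\,\alpha_{\max}/(1+\alpha_{\max})$.

\emph{Step 2: a sum of squares.} Since $\nu\ge m$, all coefficients in \eqref{Pi} are nonnegative. We have $\mb{w}^\dag\nabla\Pi(\Om)\mb{w}=\Pi(\Om+\mb{w}\mb{w}^\dag)-\Pi(\Om)$. By the Cauchy--Binet formula, $\mb{w}^\dag\nabla\Pi(t\mb{W})\mb{w}$ is therefore a combination, with nonnegative deterministic coefficients, of the terms
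\begin{equation}
\big|\det\big(\mb{F}_J^\dag[\mb{w},\mb{X}_S]\big)\big|^2,\qquad |S|=|J|-1\le m-1 .
\label{minor}
\end{equation}
Consequently $\nabla\Pi(t\mb{W})=\sum_{\mb{h}}\mb{h}^\dag\mb{h}$ for finitely many row vectors $\mb{h}$. Given $\mb{X}'$, their entries are holomorphic polynomials in $\xi$ of degree at most $m-1$.

In Proposition 1 more is true. There $\mb{E}_j$ has only one nonzero column, the $j$th. If user $i$ owns it, this column is a multiple of $\widetilde\Si_i\mb{v}$, where $\widetilde\Si_i=\E[\mb{x}_j\mb{x}_j^\dag]$. A determinant with linearly dependent columns vanishes. Hence:
\begin{itemize}
\item[(a)] the total degree of $\mb{h}$ in $\xi$ is at most $d$;
\item[(b)] the total degree of $\mb{h}$ in the variables $\xi_j$ of any one user is at most one.
\end{itemize}
In Proposition 3 we use only (a), with $d=m-1$.

\emph{Step 3: integration by parts.} Write $\partial_j=\partial/\partial\xi_j$. For holomorphic polynomials, $\Et[\xi_jf\bar g]=\Et[f\,\overline{\partial_jg}]$. Applying this twice gives
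\begin{equation}
\Et\Big|\sum_j\bar\xi_jf_j\Big|^2=\sum_j\Et|f_j|^2+\Et\Big|\sum_j\partial_jf_j\Big|^2 .
\label{ibp}
\end{equation}
Also, if $f$ has total degree at most $k$ in the variables $(\xi_j)_{j\in I}$, then orthogonality of monomials gives
\begin{equation}
\sum_{j\in I}\Et|\partial_jf|^2\le k\,\Et|f|^2 .
\label{degree}
\end{equation}

Let $\Rho=\Et\,\nabla\Pi(t\mb{W})\succeq0$, and let $\mb{e}_j$ be the coordinate vectors of $\mathbb{C}^n$. For any $m\times n$ matrix $\mb{A}$, apply \eqref{ibp} with $f_j=\sqrt{\beta_j}\,\mb{h}\mb{A}\mb{e}_j$ and sum over $\mb{h}$:
\begin{equation}
\Et\big[(\mb{A}\boldsymbol\eta)^\dag\nabla\Pi(t\mb{W})\mb{A}\boldsymbol\eta\big]
=\tr(\Rho\mb{A}\mb{B}\mb{A}^\dag)+\mathcal{R}(\mb{A}),\qquad
\mathcal{R}(\mb{A})=\sum_{\mb{h}}\Et\Big|\sum_j\sqrt{\beta_j}\,(\partial_j\mb{h})\mb{A}\mb{e}_j\Big|^2 .
\label{split}
\end{equation}
The form $\mathcal{R}$ is Hermitian and positive semidefinite. Summing \eqref{split} over an orthonormal basis of matrices gives the expectation of the first term of \eqref{Edef}. Summing it over the $\mb{A}_l$ gives that of the second. Therefore
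\begin{equation}
\Et\,\mathcal{E}(\boldsymbol\eta)=b\tr\Rho-\Lambda+\tr\mathcal{R}-R,\qquad
\Lambda=\sum_l\tr(\Rho\mb{A}_l\mb{B}\mb{A}_l^\dag),\quad R=\sum_l\mathcal{R}(\mb{A}_l)\ge0 .
\label{four}
\end{equation}

\emph{Step 4: the leading term.} For unit $\mb{w}$, the Cauchy--Schwarz inequality with \eqref{Q} and \eqref{flat} gives
\[
\sum_l\mb{w}^\dag\mb{A}_l\mb{B}\mb{A}_l^\dag\mb{w}=\tr\big(\mb{B}\mb{Q}(\mb{w})\big)
\le\frac{b}{\sqrt{p_s}}\cdot\frac{\nu}{\sqrt{p_s}} .
\]
Applying this to the eigenvectors of $\Rho$, we find
\begin{equation}
\Lambda\le\frac{\nu}{p_s}\,b\tr\Rho .
\label{Lambda}
\end{equation}
Since the covariance matrix of $\operatorname{vec}\mb{X}$ has norm $\nu/p_\infty$,
\begin{equation}
R\le\frac{\nu}{p_\infty}\tr\mathcal{R}.
\label{Rnorm}
\end{equation}
Substituting both bounds in \eqref{four} gives
\begin{equation}
\Et\,\mathcal{E}(\boldsymbol\eta)\ge\Big(1-\frac\nu{p_s}\Big)b\tr\Rho-\Big(1-\frac{p_\infty}\nu\Big)R .
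\label{almost}
\end{equation}
This proves \eqref{goal} when $\nu\le p_\infty$. Assume from now on that $\nu>p_\infty$.

\emph{Step 5: the remainder.} By \eqref{flat}, \eqref{degree} and (a),
\[
\tr\mathcal{R}=\sum_j\beta_j\sum_{\mb{h}}\Et\|\partial_j\mb{h}\|^2\le\frac{b}{p_\infty}\,d\tr\Rho .
\]
Together with \eqref{Rnorm}, this gives
\begin{equation}
R\le\frac{d\,p_s}{p_\infty^2}\cdot\frac\nu{p_s}\,b\tr\Rho .
\label{R1}
\end{equation}

In Proposition 1 there is a second bound. Let $I_i$ be the set of columns of user $i$, and let $\beta_{(i)}$ be the common value of $\beta_j$ on $I_i$. We may take the $\mb{A}_l$ to be the matrices $\mb{c}\,\mb{e}_j^T$, where $j\in I_i$ and $\mb{c}$ runs over the columns of $\widetilde\Si_i^{1/2}$. By \eqref{degree} and (b),
\[
R=\sum_i\beta_{(i)}\sum_{\mb{c},\mb{h}}\ \sum_{j\in I_i}\Et|\partial_j(\mb{h}\mb{c})|^2
\le\sum_i\beta_{(i)}\tr(\Rho\widetilde\Si_i).
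\]
On the other hand, $\Lambda=\sum_ip_i\beta_{(i)}\tr(\Rho\widetilde\Si_i)$. Hence, by \eqref{Lambda},
\begin{equation}
R\le\frac{\Lambda}{p_{\min}}\le\frac1{p_{\min}}\cdot\frac\nu{p_s}\,b\tr\Rho .
\label{R2}
\end{equation}

In both propositions we thus have $R\le\epsilon(\nu/p_s)\,b\tr\Rho$, with the stated $\epsilon$. Then \eqref{almost} becomes
\[
\Et\,\mathcal{E}(\boldsymbol\eta)\ge\frac{b\tr\Rho}{p_s}\big[p_s-\nu-\epsilon(\nu-p_\infty)\big]
=\frac{(1+\epsilon)\,b\tr\Rho}{p_s}\,(p_*-\nu)\ge0 .
\]
This is \eqref{goal}, and both propositions follow. \done

\begin{thebibliography}{99}

\bibitem{Telatar} I. E. Telatar, ``Capacity of multi-antenna Gaussian channels,'' \emph{Eur. Trans. Telecommun.}, vol.~10, no.~6, 1999.

\bibitem{Chiani} M. Chiani, M. Z. Win, and A. Zanella, ``On the capacity of spatially correlated MIMO Rayleigh-fading channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~49, no.~10, 2003.

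\bibitem{KPFD} S. Kumar, G. F. Pivaro, G. Fraidenraich, and C. F. Dias, ``On the exact and approximate eigenvalue distribution for sum of Wishart matrices,'' arXiv:1504.00222, 2015.

\bibitem{Satterthwaite} F. E. Satterthwaite, ``An approximate distribution of estimates of variance components,'' \emph{Biometrics Bull.}, vol.~2, no.~6, 1946.

\bibitem{Tan} W. Y. Tan and R. P. Gupta, ``On approximating a linear combination of central Wishart matrices with positive coefficients,'' \emph{Commun. Statist. Theory Methods}, vol.~12, 1983.

\bibitem{Nel} D. G. Nel and C. A. van der Merwe, ``A solution to the multivariate Behrens--Fisher problem,'' \emph{Commun. Statist. Theory Methods}, vol.~15, 1986.

\bibitem{Kumar} S. Kumar, ``Eigenvalue statistics for the sum of two complex Wishart matrices,'' arXiv:1406.6638, 2014.

\bibitem{Akemann} G. Akemann, T. Checinski, and M. Kieburg, ``Spectral correlation functions of the sum of two independent complex Wishart matrices with unequal covariances,'' arXiv:1509.03466, 2015.

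\bibitem{Couillet} R. Couillet, M. Debbah, and J. W. Silverstein, ``A deterministic equivalent for the analysis of correlated MIMO multiple access channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~57, no.~6, 2011.

\bibitem{Basnayaka} D. A. Basnayaka, P. J. Smith, and P. A. Martin, ``Ergodic sum capacity of macrodiversity MIMO systems in flat Rayleigh fading,'' \emph{IEEE Trans. Inf. Theory}, vol.~59, no.~9, 2013.

\bibitem{Nguyen} T. L. Nguyen, Z. J. Haas, C. Abou-Rjeily, and G. Kaddoum, ``New approximations of non-separable MIMO channels by separable channels for accurate ergodic capacity analysis,'' arXiv:2608.15427, 2026.

\bibitem{Bailly} G. Bailly, R. E. Gaunt, F. Ouimet, D. Richards, and R. von Sachs, ``Stein's method for the Wishart distribution,'' arXiv:2606.04859, 2026.

\bibitem{Hajek} J. H\'ajek, ``Inequalities for the generalized Student's distribution and their applications,'' \emph{Sel. Transl. Math. Statist. Probab.}, vol.~2, 1962.

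\bibitem{Qiu} Y. Qiu and L. Zhang, ``Finite-sample bounds for the multivariate Behrens--Fisher distribution with proportional covariances,'' arXiv:1712.10099.

\bibitem{Scheffe} H. Scheff\'e, ``On solutions of the Behrens--Fisher problem, based on the $t$-distribution,'' \emph{Ann. Math. Statist.}, vol.~14, no.~1, 1943.

\bibitem{Barbour} A. D. Barbour, ``Stein's method for diffusion approximations,'' \emph{Probab. Theory Related Fields}, vol.~84, 1990.

\bibitem{Bru} M.-F. Bru, ``Wishart processes,'' \emph{J. Theoret. Probab.}, vol.~4, 1991.

\bibitem{Recher} C. Recher, M. Kieburg, and T. Guhr, ``Eigenvalue densities of real and complex Wishart correlation matrices,'' \emph{Phys. Rev. Lett.}, vol.~105, 244101, 2010.

\bibitem{Goodman} N. R. Goodman, ``Statistical analysis based on a certain multivariate complex Gaussian distribution (an introduction),'' \emph{Ann. Math. Statist.}, vol.~34, no.~1, 1963.

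\bibitem{Goldsmith} A. Goldsmith, S. A. Jafar, N. Jindal, and S. Vishwanath, ``Capacity limits of MIMO channels,'' \emph{IEEE J. Sel. Areas Commun.}, vol.~21, no.~5, 2003.

\bibitem{Hansen} F. Hansen and G. K. Pedersen, ``Jensen's operator inequality,'' \emph{Bull. London Math. Soc.}, vol.~35, 2003.

\bibitem{Wang} B. Wang, J. Zhang, and A. H{\o}st-Madsen, ``On the capacity of MIMO relay channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~51, no.~1, 2005.

\end{thebibliography}

\end{document}
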